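# Leakage Thresholds for Adaptive Neural Control with a Disturbance Observer and a Time-Varying Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mishra and Verma combine a time-varying barrier Lyapunov function, a neural network and a disturbance observer. Their weight update has a leakage $\sigma$ larger than the square of the observer gain. We ask how far this leakage can be lowered in the last backstepping step, when the control gain is known. Let $\bar\varphi$ be the largest norm of the basis vector and $\kappa$ the barrier damping gain. If the lumped disturbance has a bounded derivative, $\sigma>\bar\varphi^2/(8\kappa)$ suffices for all gains and constraints. The constant $1/8$ is optimal for a class that includes tanh networks. For every Gaussian network the optimal constant lies between $\gamma_0\approx0.1009$ and $1/8$, and it equals $\gamma_0$ for one neuron with a moderate adaptation gain. The lower bounds use narrow, rapidly varying constraints and fast references, and they hold for every stable, strictly proper linear observer with unit DC gain. Slow constraints also destabilize the loop. If their relative rate is at most $\nu$, the least leakage that gives local stability with a Gaussian network is of order $\nu$ as $\nu\to0$. For one neuron we find the exact coefficient.

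## I. Introduction

Barrier Lyapunov functions (BLFs) are a standard way to enforce constant [2] and time-varying [3] constraints in backstepping. Model errors are often treated by a neural network (NN) and a disturbance observer working side by side [4], [5]. The weight error then drives the observer, and this coupling has to be dominated in the stability proof. Mishra and Verma [1] combine all three tools. They dominate the coupling with a leakage term, or $\sigma$-modification [7], that exceeds the square of the observer gain.

Leakage pulls the weights toward zero, so it limits what the network can learn. The conditions in [1], [4], [5] are sufficient ones, as is the recent small-gain condition for a network coupled to an extended state observer [6]. They leave open whether the coupling causes any real instability. The classical instability results for adaptive control [8], [9] concern unmodelled plant dynamics. We know of no lower bound on the leakage for the combination in [1].

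This paper makes three contributions. All concern the last design step with a known control gain.

1. When the lumped disturbance has a bounded derivative, the leakage can be lowered to any value above $\bar\varphi^2/(8\kappa)$, whatever the observer gain.
2. We construct fast periodic data showing that this value is exact for tanh-type networks and within a factor $1.24$ for all Gaussian networks. The construction works in closed loops of any order whose earlier steps are stable.
3. For Gaussian networks, arbitrarily slow constraints also require leakage. For one neuron we obtain the sharp asymptotic amount.

The constant in the first item is an application of the secant criterion of Sontag [10] and Arcak and Sontag [11]. The matching lower bound does not follow from that criterion. Its extremal loop consists of three equal lags, whereas our loop contains a high-pass filter and needs no leakage when its coefficients are constant. Averaging was used to locate instability boundaries by Riedle and Kokotović [9]. The slow instability below is a geometric phase effect, analogous to that of Hannay [12].

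Section II states the problem. Sections III and IV describe the network and the controller. Section V contains the theorems, Section VI discusses their consequences, and Section VII concludes.

## II. System Description and Problem Statement

Consider the plant of [1] with unit control coefficient:
$$
\dot x_i=x_{i+1}+d_i(t)\quad(i<n),\qquad \dot x_n=f(x)+u+d_n(t).\tag{1}
$$
The output $x_1$ should follow a reference $y_d$. As in [1], state constraints are imposed through bounds $|z_i|<\psi_i(t)$ on the backstepping errors. We call these bounds the constraints.

*Problem Statement:* Find the least leakage for which the last step of the design is stable under all constraints, or under all constraints of a given rate.

*Assumption 1:* Each $\psi_i$ is smooth, and $0<\inf\psi_i\le\sup\psi_i<\infty$.

*Assumption 2:* The lumped disturbance $\varepsilon$ of Section IV-A satisfies $|\dot\varepsilon|\le\bar\varepsilon$.

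*Remark 1:* Assumption 2 is taken from Assumption 6 of [1] and is used only in Theorem 1. For $n=1$ and an exactly representable $f$, it restricts only $d_1$ and $y_d$. In general it involves closed-loop signals, and we do not claim to verify it.

*Lemma 1 (linear case of Tikhonov's theorem [13, Ch. 11]):* Consider
$$
\vartheta'=A_{11}\vartheta+A_{12}\chi,\qquad \nu\chi'=A_{22}\chi+\nu(A_{21}\vartheta+A_{23}\chi)
$$
with smooth coefficients on $[0,\tau_0]$, and let $A_{22}(\tau)$ be Hurwitz for each $\tau$. As $\nu\downarrow0$, the transition matrix over $[0,\tau_0]$ tends to $\operatorname{diag}(M,0)$, where $M$ is that of $\vartheta'=A_{11}\vartheta$. The convergence is uniform in a parameter that enters smoothly and ranges over a compact interval.

*Lemma 2:* If a real matrix $A_0$ has a positive eigenvalue, there are $\mu>0$ and a symmetric $P$ with a positive eigenvalue such that $PA_0+A_0^TP\succeq2\mu P+I$.

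*Proof.* Take $\mu>0$ below that eigenvalue, with no eigenvalue of $A_0-\mu I$ on the imaginary axis. Solve a Lyapunov equation on each of the antistable and stable subspaces of $A_0-\mu I$. Subtract the second quadratic form from the first and rescale. ∎

## III. NN Approximation

Write $f=\theta^{*T}\varphi+\epsilon$. The basis vector $\varphi:\mathbb R^n\to\mathbb R^l$ is smooth, bounded and Lipschitz, and $\bar\varphi=\sup\|\varphi\|>0$.

*Definition 1:* Suppose that, along some line $\{(y,x_2^0,\dots,x_n^0):y\in\mathbb R\}$, the closure of the range of $\varphi$ contains a vector $\phi^0$ of norm $\bar\varphi$. The network is *antipodal* if this closure also contains $-\phi^0$. It is *localized* if the closure also contains $0$.

Every Gaussian network, in particular that of [1], is localized: take the line through a maximizer of $\|\varphi\|$. A network of neurons $\tanh(a_j^Tx+b_j)$, all depending on $x_1$, is antipodal: let $y\to\pm\infty$.

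For localized networks we need the constants
$$
\alpha=\frac{\sqrt{17}-1}{8},\qquad m=1-\alpha^2,\qquad
\gamma_0=\frac{\alpha(1-\alpha)m}{2}=\frac{51\sqrt{17}-107}{1024}.\tag{2}
$$
Note that $4\alpha^2+\alpha=1$.

## IV. Robust Adaptive Backstepping Controller

Let $v_0=y_d$, $z_i=x_i-v_{i-1}$ and $Q_i=z_i/(\psi_i^2-z_i^2)$. We drop the index $n$ and put
$$
\rho=\dot\psi/\psi,\qquad w=z/\psi,\qquad L=-\tfrac12\log(1-w^2).
$$
Then $\dot L=Q(\dot z-\rho z)$ and $Qz\ge2L$.

### A. Disturbance Observer

The lumped disturbances are $\varepsilon_i=d_i-\dot v_{i-1}$ for $i<n$, and $\varepsilon=\epsilon+d_n-\dot v_{n-1}$. In transfer form, the observers of [1] are
$$
\hat\varepsilon_i=\frac{k_{\varepsilon_i}}{s+k_{\varepsilon_i}}[\dot z_i-x_{i+1}],\qquad
\hat\varepsilon=F(s)[\dot z-u-\hat\theta^T\varphi],\qquad F(s)=\frac{k}{s+k}.\tag{3}
$$
They are implemented without differentiation.

### B. Controller and Error Dynamics

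With positive gains $k_i,c,\kappa,\lambda$ and leakage $\sigma\ge0$, the control laws are
$$
\begin{aligned}
v_i&=-(k_iz_i+Q_i-z_i\dot\psi_i/\psi_i+\hat\varepsilon_i),\qquad i<n,\\
u&=-(cz+\kappa Q-\rho z+\hat\varepsilon+\hat\theta^T\varphi),\\
\dot{\hat\theta}&=\lambda(Q\varphi-\sigma\hat\theta).
\end{aligned}\tag{4}
$$
In [1], $\kappa=1/2$ and $\sigma>k^2$. We have made two changes. The Nussbaum gains are replaced by $-1$, since the control direction is known. We also omit the term $k^4/(8Q)$, which is undefined at $z=0$ and serves in [1] to cancel a constant produced by the large leakage.

Let $e=\varepsilon-\hat\varepsilon$, $\tilde\theta=\hat\theta-\theta^*$, $p=\tilde\theta^T\varphi$ and $r=e-p$. The errors of the last step satisfy
$$
\dot z=-cz-\kappa Q+\rho z+r,\qquad \dot e=-kr+\dot\varepsilon,\qquad
\dot{\tilde\theta}=\lambda(Q\varphi-\sigma\tilde\theta-\sigma\theta^*).\tag{5}
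$$
Here $\varphi$ is evaluated along a path $x(t)$. We call (5) *unforced* when $\theta^*=0$ and $\dot\varepsilon=0$.

*Definition 2:* Fix the network and $c,k,\kappa,\lambda$. A leakage is *$\nu$-admissible* if the origin of the unforced system is locally asymptotically stable for every continuous path and every constraint with $|\rho|\le\nu$. Let $\sigma^*(\nu)$ be the least number above which every leakage is $\nu$-admissible. When there is no rate bound, we say *admissible* and write $\sigma^*$.

We also need the earlier steps when $n\ge2$. Suppose $\psi_1,\dots,\psi_{n-1}$, $d_1-\dot y_d$ and $d_2,\dots,d_{n-1}$ are constant. Let $\omega$ collect the deviations of $z_i,\hat\varepsilon_i$, $i<n$, from the stationary regime $z_i=0$, $\hat\varepsilon_i=\varepsilon_i$. Induction on $i$ in (3) and (4) gives
$$
\dot\omega=G(\omega,z),\qquad \dot v_{n-1}=H(\omega,z).\tag{6}
$$
The functions $G,H$ are smooth near the origin, vanish there, and depend only on the earlier gains and constraints. We say that *the earlier steps are stable* if $A_\omega=\partial_\omega G(0,0)$ is Hurwitz. This condition is void for $n=1$ and automatic for $n=2$.

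## V. Boundedness and Instability

**Theorem 1:** Let Assumptions 1 and 2 hold, together with one of the following:

i) $\sigma>\bar\varphi^2/(8\kappa)$;

ii) $l=1$, $\varphi\ge0$, $\lambda\bar\varphi^2\le4\kappa k$ and $\sigma>\gamma_0\bar\varphi^2/\kappa$.

Then there is a function $V$, the sum of a positive multiple of $L$ and a positive definite quadratic form in $(e,\tilde\theta)$, such that along (5)
$$
\dot V\le-\mu V+C(\bar\varepsilon^2+\|\theta^*\|^2).\tag{7}
$$
The form and the constants $\mu,C>0$ do not depend on the constraint or the path. Hence, if $|w(0)|<1$, the errors are bounded and $\sup|w|<1$. Moreover, $\sigma$ is admissible.

**Proof i).** Put $\Delta=\sigma-\bar\varphi^2/(8\kappa)$ and
$$
V=2L+\Big(\frac1{2\kappa}+\frac{\Delta}{\bar\varphi^2}\Big)\frac{e^2}{2k}+\frac{\|\tilde\theta\|^2}{2\lambda}.
$$
We use the identity
$$
2(Qr-\kappa Q^2)-\frac{er}{2\kappa}+Qp=\frac{p^2-(2e-p-4\kappa Q)^2}{8\kappa},
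$$
together with $-er\le(p^2-e^2)/2$ and $|p|\le\bar\varphi\|\tilde\theta\|$. In the unforced case these give
$$
\dot V\le-4cL-\frac{\Delta}{2\bar\varphi^2}e^2-\frac\Delta2\|\tilde\theta\|^2.
$$
The forcing adds terms linear in $(e,\tilde\theta)$, and Young's inequality yields (7).

**Proof ii).** Multiply $\tilde\theta$ by $\bar\varphi$, and then divide $z,\psi,e,\tilde\theta$ by $\sqrt{2\kappa}$. This reduces the problem to $\bar\varphi=1$, $\kappa=1/2$, $\lambda\le2k$ and $\sigma>\sigma_0:=2\gamma_0$. By part i), we may assume $\sigma\le1/4$. Define
$$
h=e-m\tilde\theta,\qquad j=\frac{1/\alpha-2}{1-\sigma_0\lambda/k},\qquad j_1=\frac{\lambda mj}{k},\qquad
V=\frac L\alpha+\frac{\tilde\theta^2}{2\lambda}+\frac{e^2+jh^2}{2k}.
$$
Then $j>0.56$ and $0<j_1<1.6$. In the unforced case,
$$
\dot V=-\frac{cQz}{\alpha}+\Pi-(\sigma-\sigma_0)\tilde\theta(\tilde\theta-j_1h),
$$
where
$$
\Pi=\frac Q\alpha\Big(e-\varphi\tilde\theta-\frac Q2\Big)+(\tilde\theta-j_1h)(Q\varphi-\sigma_0\tilde\theta)-(e+jh)(e-\varphi\tilde\theta).
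$$
Since $\Pi$ is affine in $\varphi\in[0,1]$, it suffices to bound it at the endpoints. Maximize over $Q$ and substitute $e=m\tilde\theta+h$. At both endpoints, the coefficient of $\tilde\theta^2$ is a multiple of $4\alpha^2+\alpha-1=0$. The coefficient of $\tilde\theta h$ is a multiple of $1/\alpha-2-j(1-\sigma_0\lambda/k)=0$. What remains is
$$
\max_Q\Pi=\Big(\frac{(1-\alpha j_1\varphi)^2}{2\alpha}-1-j\Big)h^2\le-\frac{h^2}4,\qquad\varphi\in\{0,1\}.
$$
As $\sigma-\sigma_0<0.05$, Young's inequality gives
$$
\dot V\le-\frac{2cL}{\alpha}-\frac{\sigma-\sigma_0}2\tilde\theta^2-\frac{h^2}8.
$$
The forcing is treated as in part i). ∎

*Remark 2:* The maps $r\mapsto Q$, $Q\mapsto p$ and $-p\mapsto r$ are output strictly passive, with gains $1/\kappa$, $\bar\varphi^2/\sigma$ and $1$. Condition i) says that their product is less than $\sec^3(\pi/3)=8$, which is the criterion of [10], [11].

**Theorem 2:** Let $\gamma=1/8$ for an antipodal network and $\gamma=\gamma_0$ for a localized one. Let the gains be arbitrary and let $0<\sigma<\gamma\bar\varphi^2/\kappa$.

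i) The leakage $\sigma$ is not admissible.

ii) Consider the closed loop (1), (3), (4) with $f=0$. Let $\psi_1,\dots,\psi_{n-1}$ be constant and the earlier steps stable. Let $F$ be any stable, strictly proper rational function with $F(0)=1$. For every $R>1$ there are smooth periodic $\psi,y_d,d_i$ for which the loop has a solution with zero errors. Some solutions starting arbitrarily close to it reach $|z|\ge(1-1/R)\psi$ and, possibly at another time, $\|\hat\theta\|\ge R$.

Together with Theorem 1, this gives
$$
\kappa\sigma^*/\bar\varphi^2=\tfrac18\ \ \text{(antipodal)},\qquad
\gamma_0\le\kappa\sigma^*/\bar\varphi^2\le\tfrac18\ \ \text{(localized)}.
$$
The value $\gamma_0$ is attained by one Gaussian neuron when $\lambda\bar\varphi^2\le4\kappa k$.

**Proof.** We prove ii). The same argument, with $\omega$ deleted and $\varphi$ evaluated along the prescribed path, proves i).

*Step 1: Choice of the data.* Write $\langle\cdot\rangle$ for the mean over one period. We find smooth $1$-periodic functions $g>0$ and $y_0$ such that $\phi(\tau)=\varphi(y_0(\tau),x_2^0,\dots,x_n^0)$ satisfies
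$$
\langle g\phi\rangle^T\big(\langle g\rangle\langle\phi\rangle-\langle g\phi\rangle\big)>\kappa\sigma\langle g^2\rangle.\tag{8}
$$
First take $\phi=\iota\phi^0$, where $\iota$ is a step function.

- In the antipodal case, let $\iota\in\{1,-1\}$ with $\langle\iota\rangle=\sqrt3/2$, and let $g=\sqrt3-\iota$. Then $\langle g\rangle=\sqrt3/2$, $\langle g\iota\rangle=1/2$ and $\langle g^2\rangle=1$.
- In the localized case, let $\iota\in\{1,0\}$ with $\langle\iota\rangle=m$, and let $g=1+\alpha-\iota$. Then $\langle g\rangle=\alpha+\alpha^2$, $\langle g\iota\rangle=\alpha m$ and $\langle g^2\rangle=2\alpha^2(1+\alpha)$.

In both cases the left side of (8) equals $\gamma\bar\varphi^2\langle g^2\rangle$. By Definition 1 and the boundedness of $\varphi$, these step functions can be approximated in $L^2$ by smooth data of the required form. The strict inequality (8) survives.

For small $\eta,T>0$, put $\tau=t/T$, $x_{n+1}^0=0$ and
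$$
\psi=\eta/g(\tau),\qquad y_d=y_0(\tau),\qquad d_1=\dot y_d-x_2^0,\qquad d_i=-x_{i+1}^0\quad(i\ge2).
$$
The zero-error solution is $x=(y_d,x_2^0,\dots,x_n^0)$, with $u=0$ and $\hat\theta=0$.

*Step 2: The scaled loop.* Let $(A_F,B_F,C_F)$ realize $F$, with state $\chi$ and $A_F$ Hurwitz. Put
$$
q=\frac{w}{1-w^2},\quad X=\eta\chi,\quad\Theta=\eta\hat\theta,\quad\xi=(X,\Theta,\omega),\quad N=\|\xi\|+|q|.
$$
We have $|z|\le\eta/\min g$, and $A_\omega$ is Hurwitz. For small $\eta$ and $\|\omega(0)\|\le\eta$, equation (6) therefore keeps $\|\omega\|=O(\eta)$. It follows that $\varphi(x)=\phi+O(\eta)$. Also $\varepsilon=-H=O(N)$, with $\varepsilon=0$ if $n=1$. Since $Q=gq/\eta$, the loop becomes
$$
\begin{aligned}
\dot X&=A_FX-B_F\phi^T\Theta+O(\eta N),\\
\dot\Theta&=\lambda(g\phi q-\sigma\Theta)+O(\eta N),\\
\dot\omega&=A_\omega\omega+O(\eta N),\\
\eta^2\dot w&=-\kappa g^2q-g(C_FX+\phi^T\Theta)+O(\eta N).
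\end{aligned}
$$
The terms $\dot\psi$ and $\dot y_d$ have cancelled. The implied constants are thus independent of $T$, as well as of $\eta$ and $N$. We abbreviate the system as
$$
\dot\xi=A(\tau)\xi+B(\tau)q+O(\eta N),\qquad
\eta^2\dot w=C(\tau)\xi-a(\tau)q+O(\eta N).\tag{9}
$$
Bars will denote the means of these coefficients. In particular, $\bar a=\kappa\langle g^2\rangle$.

*Step 3: An unstable mode.* The matrix $\bar A$ is block triangular and Hurwitz, and
$$
\bar C(sI-\bar A)^{-1}\bar B=\frac{\lambda}{s+\lambda\sigma}\langle g\phi\rangle^T\big(F(s)\langle g\rangle\langle\phi\rangle-\langle g\phi\rangle\big).
$$
By (8), this function exceeds $\bar a$ at $s=0$. It tends to zero as $s\to+\infty$, so it equals $\bar a$ at some $s>0$. That number is an eigenvalue of $A_0=\bar A+\bar B\bar C/\bar a$. Take $\mu$ and $P$ from Lemma 2.

*Step 4: A Chetaev function.* Define
$$
\zeta=\xi+\eta^2\bar Bw/\bar a,\qquad W=\zeta^TP\zeta-\delta\eta^2L.
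$$
If the coefficients in (9) are replaced by their means, then
$$
\dot\zeta=A_0\zeta+O(\eta N),\qquad \eta^2\dot L=q\bar C\zeta-\bar aq^2+O(\eta N^2).
$$
In that case
$$
\dot W\ge2\mu W+\|\zeta\|^2+\delta\bar aq^2-\delta q\bar C\zeta-O(\eta N^2).
$$
Fix $\delta$ small, and then $\eta$ small. The right side is then at least $2\mu W+b_0N^2$ for some $b_0>0$.

For the actual system (9), we therefore have
$$
\dot W\ge2\mu W+b_0N^2+\Omega(\tau,\xi,w),
$$
where $\Omega$ is the derivative of $W$ along the zero-mean part of the displayed coefficients. It is smooth, has zero mean in $\tau$, and vanishes to second order at $(\xi,w)=0$.

*Step 5: Escape.* Fix a large $R_1$. As long as $|q|\le R_1$, the exact equations for $\Theta$ and $X$ are stable filters with bounded inputs. Small initial errors thus give $\|\xi\|<R_2$, with $R_2$ independent of $T$. Let
$$
K=\{|q|\le R_1,\ \|\xi\|\le R_2\},\qquad S=\int_0^\tau\Omega\,d\tau',\qquad W_T=W-TS.
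$$
The function $S$ is periodic in $\tau$. On $K$ we have $S=O(N^2)$, $\nabla_{\xi,w}S=O(N)$ and $(\dot\xi,\dot w)=O(N)$, uniformly in $T$. For small $T$ it follows that
$$
\dot W_T\ge2\mu W_T+(b_0-O(T))N^2\ge2\mu W_T\quad\text{on }K.
$$
Choose $w(0)=0$ and an arbitrarily small $\xi(0)$ with $\xi(0)^TP\xi(0)>0$. Then $W_T$ grows exponentially while the solution stays in $K$. Since $W_T$ is bounded on $K$, there is a first time $t_1$ at which $|q|=R_1$.

At $t_1$ the derivative of $|w|$ is nonnegative. Hence
$$
|r(t_1)|\ge\kappa|Q(t_1)|\ge\kappa R_1\min g/\eta.
$$
On the other hand, stability of $F$ gives $|r(t_1)|\le C_0(1+\sup_{t\le t_1}\|\hat\theta\|)$, with $C_0$ independent of $R_1$ and $T$. Both conclusions follow when $R_1$ is large enough. ∎

The constraint used above is narrow and fast. The next theorem shows what remains when it is slow.

**Theorem 3:** Fix the network and the gains, and let
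$$
\sigma_1=\frac{\bar\varphi^2}{\big(\sqrt{2\kappa k}+\sqrt{2\kappa k+\lambda\bar\varphi^2}\,\big)^2}.
$$

i) As $\nu\to0$, we have $\sigma^*(\nu)\le\sigma_1\nu+O(\nu^2)$.

ii) Let the network be localized, and let $0<s_0<\sigma_1/(2l-1)$. There are a smooth periodic constraint with $|\psi'|\le\psi$ and a smooth periodic path with the following property. For all small $\nu$, the data $\psi(\nu t)$, $x(\nu t)$ make the origin of the unforced system unstable for every $\sigma\in[0,s_0\nu]$.

Thus $\sigma^*(\nu)$ has exact order $\nu$ for every Gaussian network, and $\sigma^*(\nu)/\nu\to\sigma_1$ for one Gaussian neuron.

**Proof.** The constant $\sigma_1$ satisfies
$$
\lambda\sigma_1<1,\qquad\bar\varphi^2(1-\lambda\sigma_1)^2=8\kappa k\sigma_1.\tag{10}
$$
We work with the linearization of the unforced system, in which $Q=z/\psi^2$. For a fixed constraint, the remainder is $O(|z|^3)$ uniformly in time. Exponential stability of the linearization therefore gives local stability. For periodic data, a multiplier outside the unit circle gives instability.

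Write $\theta$ for $\tilde\theta$, and put
$$
b=\kappa+c\psi^2,\qquad a=\kappa/b\in(0,1),\qquad E=e+kz.
$$
Then $\dot b=2\rho(1-a)b$ and $\dot E=-kbQ+k\rho z$.

**Proof i).** By Theorem 1 we may assume $\sigma\le\bar\varphi^2/(8\kappa)$. Constants $C,C_1,\dots$ below depend only on $\bar\varphi$ and $c,k,\kappa,\lambda$. The function
$$
U=\frac{w^2}2+\frac{E^2}{2kb}+\frac{\|\theta\|^2}{2\lambda}
$$
satisfies
$$
\dot U=-bQ^2-kw^2-\sigma\|\theta\|^2+\frac{\rho zE}b-\frac{\rho(1-a)}{kb}E^2.\tag{11}
$$
Put $\beta(\psi)=\min\{\lambda\sigma_1,1-a\}$. Choose a weight $h(\psi)>0$ with $\psi h'(\psi)=2\beta h$. Then
$$
\frac1h\frac{d(hU)}{dt}=-bQ^2-kw^2-\sigma\|\theta\|^2+\rho\Big(\beta w^2+\frac{zE}b+J\Big),
$$
where
$$
J=\frac\beta\lambda\|\theta\|^2-\frac{1-a-\beta}{kb}E^2.
$$
Clearly $J\le\sigma_1\|\theta\|^2$. If $\beta=1-a$, then also $J\ge0$. Otherwise $\beta=\lambda\sigma_1$, and (10) gives
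$$
\frac{\bar\varphi^2(1-a-\beta)}{kb}=\frac{\bar\varphi^2a(1-a-\beta)}{\kappa k}\le\frac{\bar\varphi^2(1-\beta)^2}{4\kappa k}=2\sigma_1.
$$
In both cases,
$$
|J|\le\sigma_1\|\theta\|^2+\frac{(E^2-\bar\varphi^2\|\theta\|^2)_+}{kb}.
$$

To control the last term, let $D=(|e|-\bar\varphi\|\theta\|)_+$ and $Y=D+|w|$. We have $|E|\le\bar\varphi\|\theta\|+D+k\psi|w|$, $b\ge\kappa$ and $b\ge c\psi^2$. Hence
$$
\Big|\beta w^2+\frac{zE}b+J\Big|\le\sigma_1\|\theta\|^2+C(\|\theta\|Y+Y^2).
$$
Where $D>0$, we have $\dot D\le-kD+\lambda\bar\varphi(\bar\varphi|Q|+\sigma\|\theta\|)$ almost everywhere. Thus
$$
\frac{d}{dt}D^2\le-kD^2+C_1(Q^2+\sigma^2\|\theta\|^2).
$$

Fix $\delta>0$ with $\delta C_1\le\min\{\kappa,4\kappa/\bar\varphi^2\}$, and let $W=h(U+\delta D^2)$. For small $\nu$ and $|\rho|\le\nu$, Young's inequality gives
$$
\dot W/h\le-C_2Y^2-\big(\sigma-\delta C_1\sigma^2-\sigma_1\nu-C_3\nu^2\big)\|\theta\|^2,\qquad C_2>0.
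$$
The function $\sigma-\delta C_1\sigma^2$ is increasing on the range considered. The bracket is therefore positive when $\sigma\ge\sigma_1\nu+C_4\nu^2$. By Assumption 1, both $W$ and $Y^2+\|\theta\|^2$ are comparable to the squared norm of the state. This proves exponential stability.

**Proof ii).** Take any smooth periodic data. Put $\tau=\nu t$, $\sigma=\nu s$ with $0\le s\le s_0$, and
$$
\phi=\varphi(x(\tau)),\qquad\Lambda=\frac\lambda{kb},\qquad\vartheta=\theta+\Lambda\phi E.
$$
The variables $(\vartheta,z,r)$ are coordinates, because $\vartheta=(I+\Lambda\phi\phi^T)\theta+\Lambda\phi(r+kz)$. With primes denoting $d/d\tau$,
$$
\begin{aligned}
\vartheta'&=-\lambda s\theta+(\Lambda\phi)'E+k\Lambda\phi\,(\psi'/\psi)z,\\
\nu z'&=-(b/\psi^2)z+r+\nu(\psi'/\psi)z,\\
\nu r'&=-(\lambda\|\phi\|^2/\psi^2)z-kr+\nu(\lambda s\phi-\phi')^T\theta.
\end{aligned}
$$
The fast matrix has negative trace and positive determinant, so Lemma 1 applies. The reduced equation is
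$$
\vartheta'=\big(-\lambda sI+(\Lambda\phi)'\phi^T\big)(I+\Lambda\phi\phi^T)^{-1}\vartheta.
$$
Let $M$ be its monodromy matrix. Apply Liouville's formula and discard the derivative of the periodic function $\frac12\log(1+\Lambda\|\phi\|^2)$. We obtain
$$
\log\det M=\oint\left[\frac{\tfrac12\Lambda'\|\phi\|^2-\lambda s}{1+\Lambda\|\phi\|^2}-(l-1)\lambda s\right]d\tau.\tag{12}
$$
This expression decreases with $s$. It is enough to make it positive at $s=s_0$. Then $M$ has an eigenvalue outside the unit circle, and so does the full monodromy matrix for small $\nu$, uniformly in $s$.

Choose $\psi_*$ so that $a=(1-(2l-1)\lambda s_0)/2$ at $\psi=\psi_*$. Let
$$
\psi(\tau)=\psi_*\exp\big(\delta\,\Gamma(\tau/\delta)\big),
$$
where $\Gamma$ is a smoothed $1$-periodic triangular wave with $|\Gamma'|\le1$ and slopes close to $\pm1$. Choose a path of the same period such that $\phi$ is close to $\phi^0$ for almost all of the falling half-period, and close to $0$ for almost all of the rising one.

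We have $\frac12\Lambda'=-(1-a)\Lambda\psi'/\psi$ and $\Lambda=\lambda a/(\kappa k)$. As $\delta\to0$ and the approximations improve, the mean of the integrand in (12) tends to
$$
\frac12\left[\frac{(1-a)\Lambda\bar\varphi^2-\lambda s_0}{1+\Lambda\bar\varphi^2}-(2l-1)\lambda s_0\right]
=\frac{\lambda}{2(1+\Lambda\bar\varphi^2)}\left[\frac{\bar\varphi^2\big(1-(2l-1)\lambda s_0\big)^2}{4\kappa k}-2ls_0\right].
$$
By (10), the first term in the last bracket exceeds $2\sigma_1>2ls_0$. The limit is positive, as required. ∎

## VI. Example and Discussion

The simulation in [1] uses $k=7$, $\lambda=14$, $\kappa=1/2$ and $\sigma=53$, with twelve Gaussian neurons. There $\bar\varphi^2\le12$, so every $\sigma>3$ is admissible. With the same gains and one neuron of unit height, the theorems give
$$
\sigma^*=\frac{51\sqrt{17}-107}{512}\approx0.2017,\qquad
\sigma^*(\nu)\sim\frac{\nu}{28+14\sqrt3}\approx0.019\,\nu.
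$$

The threshold also limits the benefit of the network.

**Corollary 1:** Let $\sigma>0$, and start with $z=\hat\varepsilon=0$ and $\hat\theta=0$. Let $r_0=\frac{s}{s+k}[\dot z-u]$ be the estimation error that the observer alone would leave on the same uncertainty signal. In $L^2(0,t)$,
$$
\|r_0\|\le\Big(1+\frac{\bar\varphi^2}{\kappa\sigma}\Big)\|r\|.\tag{13}
$$
With an admissible leakage, an antipodal network thus reduces the estimation error by a factor of at most $9$. A Gaussian network reduces it by a factor of less than $11$.

**Proof.** Equation (3) gives $r=r_0-\frac s{s+k}[\hat\theta^T\varphi]$, and this filter has gain one. The weight update gives $\|\hat\theta^T\varphi\|\le\bar\varphi^2\|Q\|/\sigma$. Integrating $\dot L\le Qr-\kappa Q^2$ gives $\|Q\|\le\|r\|/\kappa$. This proves (13), and Theorem 2 gives the two numbers. ∎

The analysis in [1] needs $k>1+\bar\varphi^2/2$ as well as $\sigma>k^2$. Under that tuning, the factor in (13) is less than $1+4(k-1)/k^2\le2$.

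*Remark 3:* The linear instability needs all three ingredients of the design. Without the observer, $L+\|\tilde\theta\|^2/(2\lambda)$ is nonincreasing in the unforced system, even for $\sigma=0$. Without the network, the errors form a cascade of stable systems. With a constant constraint, (11) shows that $U$ is nonincreasing for the linearization.

When all three are present and $\sigma=0$, formula (12) is a line integral over the closed curve $(\Lambda,\|\phi\|^2)$. It changes sign when the cycle is reversed. If it is nonzero, one of the two directions is unstable at all sufficiently low speeds. The harmful direction tightens the constraint while the neurons are active and relaxes it while they are inactive.

## VII. Conclusion

For the last step of the design in [1], with a known control gain, a leakage growing with the observer gain is unnecessary. A positive leakage is nevertheless required, even without model error. We found its exact value for antipodal networks and for one Gaussian neuron with a moderate adaptation gain. For one Gaussian neuron we also found its slow-constraint asymptotics.

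For Gaussian networks with several neurons, our bounds leave a factor $1.24$ in the unrestricted case and $2l-1$ in the slow limit. The lower bounds need a reference that sweeps the range of the network. They do not cover observers driven by the barrier term, or the Nussbaum dynamics used for an unknown control direction.
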